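\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{On the Gap between Tolerant Testing and Learning\\ under Integral Probability Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of discriminators defines a distance between distributions, and with it two statistical tasks. One is to \emph{learn} an unknown distribution to accuracy of order $\eps$. The other is to \emph{test} whether a given model is within $\eps/A$ of that distribution or at least $\eps$ away. For general discriminator sets, the known relation between the two sample complexities leaves a quadratic gap. We determine the largest possible gap, up to logarithmic factors, as a function of the tolerance ratio $A$. If $n$ samples suffice to test every model, then, up to logarithmic factors,
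\[
\min\big\{\,n^2,\ (nA)^{4/3},\ (nA^2)^{5/4},\ (nA^3)^{6/5},\ \dots\big\}
\]
samples suffice to learn every distribution. Explicit discriminator sets attain this bound throughout its range. For fixed $A>1$ the bound is of order $n\exp(2\sqrt{\log A\,\log n})$. Hence tolerant testing is almost as hard as learning under every bounded integral probability metric, although the saving can exceed every power of $\log n$.
\end{abstract}

\section{Introduction}

A common way to judge a generative model $\nu$ against a data distribution $\mu$ is to compare their expectations over a set $\F$ of discriminators. The largest discrepancy is the integral probability metric (IPM) \citep{muller}
\[
d_\F(\mu,\nu)=\sup_{f\in\F}\big|\E_\mu f-\E_\nu f\big|.
\]
No model is exactly right, so a useful test must accept good models as well as reject bad ones. This is the problem of \emph{tolerant identity testing} \citep{prr}: given $\nu$ and samples from $\mu$, distinguish
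\begin{equation}\label{eq:problem}
d_\F(\mu,\nu)\le\eps/A\qquad\text{from}\qquad d_\F(\mu,\nu)\ge\eps .
\end{equation}
Here $A>1$ is the tolerance ratio, and $A=\infty$ means no tolerance. One can always solve \eqref{eq:problem} by first learning $\mu$ in $d_\F$. Whether a model can be evaluated with far less data than it takes to learn one is a basic question \citep[see, e.g.,][]{liang}. The existing answers are of three kinds.

\begin{enumerate}
\item \textbf{Total variation.} On $k$ points and at constant accuracy, learning takes order $k$ samples. Testing without tolerance takes order $\sqrt k$ \citep{paninski}, and tolerant testing takes order $k/\log k$ \citep{vv}. \citet{cjkl} describe the transition between the last two.
\item \textbf{Other particular distances.} Estimating the distance is about as hard as learning for Wasserstein distances \citep{nwr}, Besov IPMs \citep{liang}, and kernel distances with radial kernels \citep{tss}.
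\item \textbf{Arbitrary discriminator sets.} \citet{bdf} show that the Rademacher complexity of $\F$ characterizes the sample complexity of identity testing up to a quadratic factor.
\end{enumerate}

Without tolerance, the quadratic factor is unavoidable, as total variation shows. This leaves open what happens with tolerance. Is there a discriminator set that can be tested with $A=2$ from polynomially fewer samples than learning requires? Or is the logarithmic saving of total variation the most one can get?

The lower bound for total variation does not answer these questions by a direct reduction. A set shattered by $\F$ bounds $d_\F$ from below, but a hard instance of \eqref{eq:problem} also needs distributions whose distance is bounded from \emph{above} on the same scale. A real-valued class may be shattered only at a scale far below its range.

\paragraph{Contribution.}
We show that the answer, for every tolerance ratio, is governed by
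\begin{equation}\label{eq:Phi}
\Phi(n,A)=\min\Big\{\,n^2,\ \min_{J\in\{1,2,\dots\}}\big(nA^J\big)^{\frac{J+3}{J+2}}\Big\}.
\end{equation}

\begin{enumerate}
\item For every bounded $\F$, if \eqref{eq:problem} can be solved with $n$ samples for all $\nu$, then the empirical measure of $O(\Phi(n,A)\log^4n)$ samples learns every distribution to accuracy $2\eps$. The constant is independent of $\F$, $\eps$ and $A$. See Section~\ref{sec:implies}.
\item This is optimal up to logarithmic factors. We construct discriminator sets that can be tested with $O(n\log^7n)$ samples, while every learning algorithm needs $\Omega(\Phi(n,A))$ samples. See Section~\ref{sec:optimal}.
\item Both questions above therefore have negative answers. For fixed $A$, the largest ratio between the learning and testing sample sizes is $\exp(2\sqrt{\log A\log n})$, up to logarithmic factors. The constant $2$ in the exponent is exact.
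\end{enumerate}

\subsection{Notations}

Throughout, $\F$ is a nonempty, uniformly bounded set of measurable functions on a space $X$. To make suprema measurable, we assume that every $f\in\F$ is the pointwise limit of a sequence from a fixed countable subset of $\F$. For a finite signed measure $\rho$, let $\|\rho\|=\sup_{f\in\F}|\int f\,d\rho|$, so that $d_\F(\mu,\nu)=\|\mu-\nu\|$. We write $|\rho|$ for the total mass of the variation of $\rho$, and $|v|_p$ for the $\ell_p$ norm of a vector $v$. The restriction of $v$ to an index set $I$ is $v_I$. With $\hat\mu_N$ the empirical measure of $N$ independent draws from $\mu$, put
\[
\Delta=\sup_{x,y\in X}\|\delta_x-\delta_y\|,\qquad L_N(\F)=\sup_\mu\E\|\hat\mu_N-\mu\| .
\]
The variables $\xi_i$ are independent uniform signs. Logarithms are natural, and $C$ is an absolute constant that may change from line to line.

\section{Tolerant testing implies learning}\label{sec:implies}

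We place no restriction on the test. It may know $\nu$ completely and use unlimited computation.

\begin{definition}
Let $\eps>0$ and $1<A\le\infty$. The set $\F$ is \emph{$(n,\eps,A)$-testable} if for every probability measure $\nu$ there is a randomized test, based on $n$ independent draws from an unknown $\mu$, with the following guarantee. It accepts with probability at least $2/3$ whenever $\|\mu-\nu\|\le\eps/A$, and rejects with probability at least $2/3$ whenever $\|\mu-\nu\|\ge\eps$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $e^{2/\log n}\le A\le\infty$. If $\F$ is $(n,\eps,A)$-testable, then
\[
L_N(\F)\le2\eps\qquad\text{for every } N\ge C\,\Phi(n,A)\log^4n .
\]
\end{theorem}

\begin{remark}[The shape of $\Phi$]\label{rem:shape}
For fixed $A>1$ and $n\to\infty$,
\begin{equation}\label{eq:asym}
\Phi(n,A)=(1+o(1))\,\frac nA\,\exp\big(2\sqrt{\log A\,\log n}\big).
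\end{equation}
For $A=n^\alpha$, the exponent $\log\Phi/\log n$ is piecewise linear in $\alpha$ with infinitely many pieces. It equals $2$ for $\alpha\ge\frac12$, then $\frac43(1+\alpha)$ on $[\frac1{14},\frac12]$, then $\frac54(1+2\alpha)$ on $[\frac1{22},\frac1{14}]$, and so on. Thus the quadratic bound improves polynomially as soon as $\alpha<\frac12$. See Appendix~\ref{app:phi}.
\end{remark}

\begin{remark}[Other forms of evaluation]
The theorem also applies to tests that see only samples from $\nu$, since those samples can be simulated. It applies to approximate scores as well. Suppose that $K\ge1$ and that, with probability $2/3$, a score lies between $d_\F/K-\eps/(4K)$ and $Kd_\F+\eps/(4K)$. Thresholding the score solves \eqref{eq:problem} with $A=4K^2$.
\end{remark}

\paragraph{A characterization at fixed tolerance.}
Let $n_{\rm test}(\eps,A)$ be the least $n$ for which $\F$ is $(n,\eps,A)$-testable. Let $n_{\rm emp}(\eps)$ be the least $N$ with $L_N(\F)\le\eps$, which is the quantity that Rademacher bounds control.

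\begin{corollary}\label{cor:char}
For each $1<A<\infty$ there is $c_A>0$ such that, for every $\F$ and $\eps$, with $N=n_{\rm emp}(2\eps)$,
\[
\frac{c_A\,N}{\exp\big(2\sqrt{\log A\,\log N}\big)\log^4(2N)}\ \le\ n_{\rm test}(\eps,A)\ \le\ n_{\rm emp}\Big(\frac{(1-1/A)\eps}{6}\Big).
\]
If $N=\infty$, then $n_{\rm test}(\eps,A)=\infty$.
\end{corollary}

So uniform convergence characterizes tolerant testing, up to a constant factor in the accuracy and a factor $N^{o(1)}$ in the sample size.

\paragraph{Testable discriminators generalize.}
Combining Theorem~\ref{thm:main} with the oracle inequality for adversarial training in \citet[Section~3.1]{zhang} gives a guarantee that holds for every generator set.

\begin{corollary}\label{cor:gan}
Let $\F$ and $N$ be as in Theorem~\ref{thm:main}, and let $\mathcal G$ be any set of distributions. If $\hat\nu\in\mathcal G$ minimizes $d_\F(\hat\mu_N,\cdot)$ over $\mathcal G$ up to an error $\eps_{\rm opt}$, then
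\[
\E\,d_\F(\mu,\hat\nu)\le\inf_{\nu\in\mathcal G}d_\F(\mu,\nu)+4\eps+\eps_{\rm opt}.
\]
\end{corollary}

\subsection{From dense perturbations to sparse ones}

The proof of Theorem~\ref{thm:main} follows how strongly $\F$ responds to a random perturbation spread over $k$ pairs of points. Define
\begin{equation}\label{eq:profile}
S_k=\sup\Big\{\E\Big\|\sum_{i=1}^ka_i\xi_i(\delta_{x_i}-\delta_{y_i})\Big\|:\ x_i,y_i\in X,\ |a|_2=1\Big\},
\qquad \sigma_k=\frac{S_k}{\eps\sqrt n}.
\end{equation}
The sequence $S_k$ is nondecreasing, and $S_1=\Delta$.

A test cannot distinguish many small perturbations from fewer, larger ones with the same low-order moments, as long as the larger ones stay below the sampling noise. If a tolerant test exists, the sparse perturbation must therefore retain about a $1/A$ fraction of the distance. The three propositions below make this precise. In each of them, $n\ge3$ and $\F$ is $(n,\eps,A)$-testable.

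The first starts from an empirical measure that is far from its source.

\begin{proposition}\label{prop:first}
There is an absolute constant $C_0$ with the following property. Suppose $N\ge C_0n\log^2n$ and $L_N(\F)>2\eps$. Then $m=C_0n^2\log^4n/N$ satisfies
\[
m\ge1\qquad\text{and}\qquad\sigma_{\lceil m\rceil}\ge\frac{\sqrt{N/n}}{160A}.
\]
\end{proposition}

The second can be repeated, with a new reference distribution each time. Its multiplier must be close to $A$ itself, because a constant loss at each step would change the exponent in \eqref{eq:asym}.

\begin{proposition}\label{prop:step}
If $A<\infty$, then for all integers $1\le k'\le k\le n$ and all $\eta\in(0,1]$,
\[
\sigma_k\le\max\Big\{(1+\eta)^2A\,\sigma_{k'}+160A,\ \ \frac{C\log n}{\eta}\sqrt{\frac k{k'}}\Big\}.
\]
\end{proposition}

The third ends the recursion and does not use tolerance.

\begin{proposition}\label{prop:last}
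We have $\sigma_1\le8$, and $\sigma_k\le48k^{1/4}$ for $1\le k\le n$.
\end{proposition}

The term $n^2$ in \eqref{eq:Phi} comes from the conclusion $m\ge1$. The term with index $J$ comes from using Proposition~\ref{prop:first}, then Proposition~\ref{prop:step} a total of $J-1$ times, and then Proposition~\ref{prop:last}. The proofs are in Appendix~\ref{app:lower}.

\section{Optimality of the bound}\label{sec:optimal}

Every term of $\Phi$, and the factor $\exp(2\sqrt{\log A\log n})$, is realized by some discriminator set.

\begin{theorem}\label{thm:sharp}
Let $n\ge3$ and $e^{2/\log n}\le A\le\infty$. There are a set $\F$ of $[-1,1]$-valued functions on a finite domain and an $\eps>0$ such that:
\begin{enumerate}
\item[(i)] $\F$ is $(\lceil Cn\log^7n\rceil,\eps,A)$-testable;
\item[(ii)] every estimator $\tilde\mu$ that uses at most $\Phi(n,A)/8$ samples has $\sup_\mu\E\,d_\F(\tilde\mu,\mu)\ge4\eps$.
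\end{enumerate}
\end{theorem}

Since $\Phi(\lambda n,A)\le\lambda^2\Phi(n,A)$ for $\lambda\ge1$, Theorems~\ref{thm:main} and~\ref{thm:sharp} match up to a fixed power of $\log n$, uniformly in $A$.

\subsection{An extremal discriminator set}\label{sec:construction}

Assume $A<\infty$. Put
\[
A_0=Ae^{-1/\log n},\qquad B=\sqrt{\Phi(n,A_0)/n},\qquad N=\lfloor nB^2\rfloor .
\]
The domain is $[N]=\{1,\dots,N\}$, where $n\le N\le n^2$. We identify functions and signed measures on it with vectors. For $j\ge0$, let
\[
B_j=\max\{BA_0^{-j},1\},\qquad \beta_j=\frac{B_0B_1\cdots B_j}{\sqrt n},\qquad
K_j=\{f\in\R^N:\ |f|_2\le B_j,\ |f|_\infty\le\beta_j\}.
\]
The sets $K_j$ are eventually constant. The discriminator set is
\begin{equation}\label{eq:F}
\F=\big[-n^{-1/2},n^{-1/2}\big]^N\ \cup\ \bigcup_{j\ge1}K_j .
\end{equation}
The cube, which is contained in $K_0$, makes learning hard. The sets $K_j$ make testing easy, by excluding from the null hypothesis the sparse perturbations that could imitate a dense one.

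The test uses two geometric properties of $\F$. The first controls its variance.

\begin{proposition}\label{prop:mass}
Every $f\in\F$ and $I\subseteq[N]$ satisfy $|f_I|_2\le|I|^{1/4}$. In particular, $|f|_\infty\le1$.
\end{proposition}

The second controls its bias. On coordinates that are too small to estimate individually, a few Euclidean norms determine the distance up to the factor $A_0$.

\begin{proposition}\label{prop:proxy}
Let $v\in\R^N$ and $\gamma>0$. Partition $[N]$ into a set $V$ and $q$ possibly empty sets $I_w$, indexed by numbers $w>0$. Assume that
\begin{equation}\label{eq:flat}
|I_w|\le\frac4w,\qquad |v_i|\le\frac\gamma4\big(\sqrt w+n^{-1/2}\big)\quad\text{for all }i\in I_w .
\end{equation}
Define
\begin{equation}\label{eq:proxy}
Q=\sup_{f\in\F}\Big\{\sum_{i\in V}|f_i|\,|v_i|+\sum_w|f_{I_w}|_2\,|v_{I_w}|_2\Big\}.
\end{equation}
Then $\|v\|\le Q\le A_0\|v\|+q\gamma$.
\end{proposition}

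The test groups coordinates by their mass under $\nu$. It estimates the large coordinates of $\mu-\nu$ individually, estimates the Euclidean norm of the remainder in each group, and thresholds the resulting estimate of $Q$. The proofs are in Appendix~\ref{app:upper}.

\section{Related work}

The closest work on general discriminator sets is that of \citet{bdf}. Their characterization holds for each reference distribution separately and has a quadratic gap. Our results concern the worst reference distribution and determine how the gap depends on the tolerance. \citet{amms} and \citet{ammsw} study which IPMs allow generative models to be estimated or ranked from finite samples.

For total variation, \citet{cjkl} determine the dependence on both thresholds up to logarithmic factors, following \citet{vv} and \citet{jhw}. \citet{kmwb} study tolerant testing in Gaussian sequence and nonparametric models. Total variation is not extremal for our question. At fixed tolerance it saves only a logarithm, whereas the set \eqref{eq:F} saves more than every power of a logarithm.

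Lower bounds for estimating particular IPMs appear in \citet{tss}, \citet{jiliang}, \citet{liang} and \citet{nwr}. The last of these is nearest to Proposition~\ref{prop:first}. It compares dense and sparse perturbations under a $\chi^2$ constraint, and uses the covering numbers of the space to show that the sparse ones are smaller in Wasserstein distance. A general IPM need not decrease in this way at any prescribed scale, which is why we use a recursion across scales.

Our tools have well-known sources. Moment-matching priors obtained by duality go back to \citet{lns} and \citet{cailow}. The use of Chebyshev polynomials with a size-biased change of measure follows \citet{wuyang}. \citet{zhang} use the same sequence of Hahn--Banach, Riesz and Jordan arguments to construct distributions that a discriminator set cannot separate. The profile \eqref{eq:profile} is a variant of the type~2 constant computed with few vectors \citep{tj}. Proposition~\ref{prop:last} is the usual second moment argument, as in \citet{paninski}. Our test uses bucketing \citep{batu} and the standard unbiased quadratic statistic \citep{cdvv,adk}. The norms dual to the sets $K_j$ are $K$-functionals between $\ell_1$ and $\ell_2$, which \citet{bcg} use in identity testing for a different purpose.

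\section{Conclusions}

Up to logarithmic factors, $\Phi(n,A)$ is the largest number of samples that learning can require when tolerant testing takes $n$. At fixed tolerance, no choice of discriminators makes testing polynomially cheaper than learning. The full quadratic saving becomes possible only when the tolerance ratio reaches about $\sqrt n$.

Three questions remain. We have not optimized the powers of $\log n$. Our extremal sets depend on $n$ and $A$, and we do not know whether standard network architectures come close to them. Finally, Theorem~\ref{thm:main} covers two-sample tests, but the test in Theorem~\ref{thm:sharp} uses its knowledge of $\nu$, so the two-sample gap may be smaller.

\appendix

\section{Properties of $\Phi$}\label{app:phi}

For $1<A<\infty$, the terms in \eqref{eq:Phi} tend to infinity with $J$, so the minimum is attained. We set $\Phi(n,\infty)=n^2$.

\begin{lemma}\label{lem:phi}
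Let $n\ge3$ and $e^{1/\log n}\le A<\infty$. Put $B=\sqrt{\Phi(n,A)/n}$ and
\[
P_j=(BA^{-j})\prod_{i=0}^j(BA^{-i})=B^{j+2}A^{-j(j+3)/2}.
\]
\begin{enumerate}
\item[(i)] $1\le B\le\sqrt n$, and $P_j\le\sqrt n$ for every $j\ge1$.
\item[(ii)] If $\Phi(n,A)<n^2$ and $J$ attains the minimum in \eqref{eq:Phi}, then $P_J=\sqrt n$, $B\ge A^J$ and $J\le\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $n\le\Phi\le n^2$. The inequality $nB^2\le(nA^j)^{(j+3)/(j+2)}$ is equivalent to $P_j\le\sqrt n$, and the cases of equality correspond. This gives (i) and $P_J=\sqrt n$.

If $J=1$, then $B(B/A)^2=\sqrt n\ge B$, so $B\ge A$. If $J\ge2$, then $1\le P_J/P_{J-1}=BA^{-(J+1)}$. In both cases $B\ge A^J$. It follows that $\sqrt n=P_J\ge A^{J(J+1)/2}$, and hence $J^2\le\log n/\log A\le\log^2n$.
\end{proof}

To verify Remark~\ref{rem:shape}, write $a=\log A$ and $p=J+2$. The logarithm of the $J$-th term of \eqref{eq:Phi} is
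\[
\log n-a+\frac{\log n-2a}{p}+ap .
\]
For fixed $a$ and large $n$, the last two summands have minimum $2\sqrt{a(\log n-2a)}$ over real $p>0$. Rounding the minimizer to an integer costs $o(1)$, which gives \eqref{eq:asym}. The same display shows that the terms $J$ and $J+1$ are equal when $a=\log n/(J^2+5J+8)$. Finally, $(nA)^{4/3}=n^2$ when $A=\sqrt n$.

\section{Proof of results in Section~\ref{sec:implies}}\label{app:lower}

In the proofs of the three propositions and of Theorem~\ref{thm:main}, $\F$ is $(n,\eps,A)$-testable. We fix an integer $1\le D\le C\log n$ such that
\begin{equation}\label{eq:D}
\sum_{l>D}\frac{2^l}{l!}\le\frac1{10^5n^2}.
\end{equation}

\subsection{Preliminaries}

\begin{lemma}\label{lem:priors}
There do not exist a probability measure $\nu$ and random probability measures $\mu^0,\mu^1$ such that
\[
\Prob\big(\|\mu^0-\nu\|\le\eps/A\big)\ge0.9,\qquad
\Prob\big(\|\mu^1-\nu\|\ge\eps\big)\ge0.9,\qquad
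\TV\big(\E(\mu^0)^{\otimes n},\E(\mu^1)^{\otimes n}\big)\le0.1 .
\]
\end{lemma}

\begin{proof}
The test for $\nu$ would reject with probability at most $0.4$ under the first mixture and at least $0.6$ under the second.
\end{proof}

\begin{lemma}\label{lem:extrap}
Let $\eta\in(0,1]$, $R=9D^2/\eta$ and $0<x\le h$. There are nonnegative measures $\kappa_+,\kappa_-$ on $[h,Rh]$ with $|\kappa_+|\le1+\eta/2$ and $|\kappa_-|\le\eta/2$ such that
\[
p(x)=\int p\,d\kappa_+-\int p\,d\kappa_-
\]
for every polynomial $p$ of degree at most $D$.
\end{lemma}

\begin{proof}
A polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_D(|y|)$ at any $|y|\ge1$, where $T_D$ is the Chebyshev polynomial \citep{rivlin}. Equip the polynomials of degree at most $D$ with the supremum norm on $[h,Rh]$. After an affine change of variable, we find that $p\mapsto p(x)$ has norm at most
\[
T_D\Big(\frac{R+1}{R-1}\Big)=\cosh\Big(D\log\frac{\sqrt R+1}{\sqrt R-1}\Big)\le\cosh\frac{2D}{\sqrt R-1}\le\cosh\sqrt\eta\le1+\eta .
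\]
By the Hahn--Banach and Riesz theorems, this functional is represented by a signed measure on $[h,Rh]$ of variation at most $1+\eta$. Let $\kappa_+-\kappa_-$ be its Jordan decomposition. Taking $p=1$ gives $|\kappa_+|-|\kappa_-|=1$, and the two bounds follow.
\end{proof}

\paragraph{Sparse random sums.}
Splitting $K$ indices into $\lceil K/k\rceil$ groups and applying Cauchy--Schwarz gives $S_K\le\sqrt{1+K/k}\,S_k$. Let $b$ be a random vector with $K$ nonzero entries, and let the points $x_i,y_i$ be fixed or random. Assume that all of these are independent of the signs. Conditioning on them and applying Cauchy--Schwarz again gives, for every integer $k\ge1$,
\begin{equation}\label{eq:sparse}
\E\Big\|\sum_ib_i\xi_i(\delta_{x_i}-\delta_{y_i})\Big\|\le S_k\,\big(\E|b|_2^2\big)^{1/2}\Big(1+\frac{\E K}k\Big)^{1/2}.
\end{equation}

\paragraph{A model with paired points.}
Fix $k\le n$, a unit vector $a\in\R^k$, and points $x_i,y_i$. Write $z_i=\delta_{x_i}-\delta_{y_i}$ and
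\[
S=\E\Big\|\sum_ia_i\xi_iz_i\Big\|,\qquad w_i=\frac12\Big(a_i^2+\frac1k\Big).
\]
Then $\sum_iw_i=1$ and
\begin{equation}\label{eq:w}
a_i^2\le2w_i,\qquad |a_i|\le\sqrt k\,w_i .
\end{equation}
For $\theta\in\R^k$ with $|\theta_i|\le w_i$, define the probability measures
\[
\nu=\sum_i\frac{w_i}2(\delta_{x_i}+\delta_{y_i}),\qquad\mu_\theta=\nu+\frac12\sum_i\theta_iz_i .
\]
To sample from $\mu_\theta$, draw an index $i$ with probability $w_i$, draw a sign with mean $\theta_i/w_i$, and output $x_i$ for a positive sign and $y_i$ otherwise. We bound total variation distances between the laws of the indices and signs. This suffices even if some of the points coincide.

For independent real variables $U_i$, the Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\Var\Big\|\sum_ia_iU_iz_i\Big\|\le\Delta^2\sum_ia_i^2\Var U_i .
\end{equation}

\subsection{The three propositions}

\begin{proof}[Proof of Proposition~\ref{prop:last}]
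In the paired model, let $\mu^0=\nu$ and $\mu^1=\mu_\theta$, where $\theta_i=sa_i\xi_i$ and $s=1/(4\sqrt n\,k^{1/4})$. By \eqref{eq:w}, $|\theta_i|\le w_i$. If $\theta'$ is an independent copy of $\theta$, the $\chi^2$ divergence between the two laws of the indices and signs satisfies
\[
1+\chi^2=\E\Big(1+\sum_i\frac{\theta_i\theta_i'}{w_i}\Big)^n\le\prod_i\cosh\frac{ns^2a_i^2}{w_i}\le\exp(2kn^2s^4)=e^{1/128}.
\]
Their total variation distance is therefore below $0.1$.

By \eqref{eq:ES} and Chebyshev's inequality, $\|\mu^1-\nu\|\ge\frac s2(S-5\Delta)$ with probability at least $0.9$. Lemma~\ref{lem:priors} forces
\[
S\le8\eps\sqrt n\,k^{1/4}+5\Delta .
\]
When $k=1$, the distance $\|\mu^1-\nu\|$ is deterministic and the term $5\Delta$ can be dropped. Taking suprema gives first $\Delta=S_1\le8\eps\sqrt n$, and then $S_k\le48\eps\sqrt n\,k^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
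\emph{The two priors.} Apply Lemma~\ref{lem:extrap} with $x=1$ and $h=2k/(\eta k')\ge2$. Put $\pi_\pm(dv)=\kappa_\pm(dv)/v$ and $Z=1+|\pi_-|$. Then $|\pi_+|\le2/h\le1$ and $1\le Z\le1+\eta$. Define nonnegative random variables by
\[
V^1\sim\frac{\delta_1+\pi_-}Z,\qquad V^0\sim\frac{\pi_++(Z-|\pi_+|)\,\delta_0}Z .
\]
The lemma, applied to $p(v)=v^{l-1}$, shows that their $l$-th moments agree for $1\le l\le D+1$. Moreover,
\[
\E V^0=\E V^1\le1+\eta,\qquad\Prob(V^1=1)\ge\frac1{1+\eta},\qquad\Prob(V^0\ne0)\le\frac{\eta k'}k .
\]
For $j\in\{0,1\}$, let $U_i^j=\xi_i\sqrt{V_i^j}$, where the $V_i^j$ are independent copies of $V^j$, independent of the signs. The variables $U_i^0$ and $U_i^1$ have equal moments up to order $D$, and both are bounded in absolute value by
\[
M=\sqrt{Rh}=\frac{\sqrt{18}\,D}\eta\sqrt{\frac k{k'}} .
\]

\emph{Their distances.} In the paired model, let $g^j=\|\sum_ia_iU_i^jz_i\|$. Jensen's inequality, applied conditionally on the signs, gives $\E g^1\ge S/(1+\eta)$. Inequality \eqref{eq:sparse}, used with $k'$, gives $\E g^0\le(1+\eta)S_{k'}$. Both variances are at most $2\Delta^2$ by \eqref{eq:ES}. Hence each of the events
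\[
g^1\ge u:=\frac S{1+\eta}-5\Delta,\qquad g^0\le u':=(1+\eta)S_{k'}+5\Delta
\]
has probability at least $0.9$. We claim that
\begin{equation}\label{eq:claim}
u\le\max\big\{Au',\ 2\eps M\sqrt{2n}\big\}.
\end{equation}
Suppose not. Put $s=2\eps/u\le1/(M\sqrt{2n})$ and $\theta_i^j=sa_iU_i^j$. By \eqref{eq:w} and $k\le n$,
\[
\frac{|\theta_i^j|}{w_i}\le\tau_i:=\frac{sM|a_i|}{w_i}\le1,\qquad nw_i\tau_i^2\le1 .
\]
Thus $\mu^j=\mu_{\theta^j}$ is a probability measure, and $\|\mu^j-\nu\|=\eps g^j/u$. The first two conditions of Lemma~\ref{lem:priors} hold.

\emph{Indistinguishability.} The sequence of $n$ indices has the same law under both priors. Condition on it, and let $n_i$ be the number of occurrences of $i$. The blocks of signs belonging to different indices are then independent. With respect to the uniform law on $\omega\in\{\pm1\}^{n_i}$, block $i$ has density
\[
\sum_{T\subseteq[n_i]}\E\big[(\theta_i^j/w_i)^{|T|}\big]\prod_{l\in T}\omega_l .
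\]
The coefficients with $|T|\le D$ do not depend on $j$. By Parseval's identity, the total variation distance $d_i$ between the two laws of this block satisfies $d_i^2\le\sum_{l>D}\binom{n_i}l\tau_i^{2l}$. Since $\E\binom{n_i}l=\binom nlw_i^l\le(nw_i)^l/l!$, we get $\E d_i^2\le\sum_{l>D}1/l!$. By \eqref{eq:D}, the two mixtures are within $\sum_i\E d_i\le0.1$ in total variation. This contradicts Lemma~\ref{lem:priors} and proves \eqref{eq:claim}.

Take the supremum over $a$ and the points in \eqref{eq:claim}, divide by $\eps\sqrt n$, and use $\Delta\le8\eps\sqrt n$. The result is
\[
\sigma_k\le\max\big\{(1+\eta)^2A\sigma_{k'}+160A,\ 80+4\sqrt2\,M\big\},
\]
which implies the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Choose $\nu$ with $\E\|\hat\nu_N-\nu\|>2\eps$. Put
\[
t=1000n,\qquad R=9D^2,\qquad h=\frac1{Rt},\qquad x=\frac3{4N}.
\]
Since $D\le C\log n$ and $\Delta\le8\eps\sqrt n$, a large enough absolute constant $C_0$ ensures that
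\begin{equation}\label{eq:C0}
\frac1{Nh}\le\frac18,\qquad\frac1{Nh^2}\le\frac m{100},\qquad\frac\Delta{\sqrt N}\le\frac\eps{100}.
\end{equation}

\emph{The two priors.} Apply Lemma~\ref{lem:extrap} with $\eta=1$. Define finite measures on $(0,1/t]$ by
\[
\Lambda^1(dw)=N\delta_x(dw)+Nx^2\,\frac{\kappa_-(dw)}{w^2},\qquad\Lambda^0(dw)=Nx^2\,\frac{\kappa_+(dw)}{w^2}.
\]
Their moments of orders $2,\dots,D+2$ agree. The common second moment is $Nx^2|\kappa_+|\le1/N$. By \eqref{eq:C0},
\[
|\Lambda^0|\le\frac m{100},\qquad c_j:=1-\int w\,d\Lambda^j\ge\frac18\quad(j=0,1).
\]
Let $\{(W_i,X_i)\}$ be a Poisson process with intensity $\Lambda^j\otimes\nu$, and set
\[
\zeta^j=c_j\nu+\sum_iW_i\delta_{X_i},\qquad\mu^j=\frac{\zeta^j}{|\zeta^j|},\qquad G^j=\Big\|\sum_iW_i(\delta_{X_i}-\nu)\Big\| .
\]
Then $\|\mu^j-\nu\|=G^j/|\zeta^j|$. The mass $|\zeta^j|$ is at least $1/8$, has mean $1$, and has variance at most $1/N$.

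\emph{Indistinguishability.} Given $\zeta^j$, draw a Poisson process with intensity $t\zeta^j$. Its expected number of points is at least $125n$, so it has at least $n$ points with probability at least $0.99$. On that event, $n$ of its points chosen in random order are independent draws from $\mu^j$.

By the marking theorem, the unconditional law of this process can be described as follows. For each $l\ge1$, independently, take a Poisson number of independent draws from $\nu$ and repeat each of them $l$ times. The mean of this number is
\[
\lambda_l^j=\int e^{-tw}\frac{(tw)^l}{l!}\,\Lambda^j(dw)+tc_j\mathbf 1\{l=1\}.
\]
The two processes are therefore within $\sum_l|\lambda_l^1-\lambda_l^0|$ in total variation.

Expand the integrands in powers of $tw$. The term of degree one, together with $tc_j$, equals $t$ for both values of $j$. The terms of degrees $2,\dots,D$ also agree. In degree $d$, the absolute values of the coefficients sum over $l$ to at most $2^d/d!$. Also $0\le\int(tw)^d\,d\Lambda^j\le t$, because $tw\le1$. Hence
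\[
\sum_l|\lambda_l^1-\lambda_l^0|\le t\sum_{d>D}\frac{2^d}{d!}\le0.01 .
\]
It follows that $\TV(\E(\mu^0)^{\otimes n},\E(\mu^1)^{\otimes n})\le0.03$.

\emph{The measure $\mu^1$ is far from $\nu$.} The atoms coming from $\kappa_-$ contribute an independent centered summand inside the norm $G^1$. By Jensen's inequality, removing them cannot increase its mean. What remains is a $\Poi(N)$ number of atoms of weight $x$. Since $\E|\Poi(N)-N|\le\sqrt N$ and $\|\delta_y-\nu\|\le\Delta$ for every $y$,
\[
\E G^1\ge x\big(2\eps N-\Delta\sqrt N\big)\ge1.49\,\eps .
\]
The Poincar\'e inequality for Poisson processes \citep[Chapter~18]{lp} bounds the variance of a functional by the integral, against the intensity, of its expected squared change when one point is added. It gives
\[
\Var G^1\le\Delta^2\int w^2\,d\Lambda^1\le(\eps/100)^2 .
\]
By Chebyshev's inequality, with probability at least $0.9$ we have both $G^1\ge1.4\eps$ and $|\zeta^1|\le1.4$. On this event $\|\mu^1-\nu\|\ge\eps$.

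\emph{Conclusion.} Lemma~\ref{lem:priors} now forces
\begin{equation}\label{eq:notclose}
\Prob\big(\|\mu^0-\nu\|\le\eps/A\big)<0.9 .
\end{equation}
With probability at least $1-m/100$, the process defining $\zeta^0$ is empty and $\mu^0=\nu$. So \eqref{eq:notclose} implies $m\ge1$.

Next, let $Y_i$ be fresh independent draws from $\nu$. Symmetrization and \eqref{eq:sparse} give
\[
\E G^0\le\E\Big\|\sum_iW_i\xi_i(\delta_{X_i}-\delta_{Y_i})\Big\|\le\frac{2S_{\lceil m\rceil}}{\sqrt N}.
\]
By Markov's inequality, $\|\mu^0-\nu\|\le8G^0\le160S_{\lceil m\rceil}/\sqrt N$ with probability at least $0.9$. So \eqref{eq:notclose} implies $160S_{\lceil m\rceil}/\sqrt N\ge\eps/A$, which is the second assertion.
\end{proof}

\subsection{The theorem and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=\sqrt{\Phi(n,A)/n}$. Suppose that $L_N(\F)>2\eps$ for some $N\ge C_1nB^2\log^4n$, where $C_1>C_0$ is a large absolute constant. Proposition~\ref{prop:first} applies and gives $1\le m<n/B^2$. In particular $B<\sqrt n$. Thus $A$ is finite and Lemma~\ref{lem:phi}(ii) applies.

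Let $J$ be as in that lemma, and put $b_j=BA^{-j}$. Then $b_j\ge1$ for $0\le j\le J$. For $1\le j\le J$, define
\[
r_j=\frac n{(b_0b_1\cdots b_{j-1})^2},\qquad k_j=\lceil r_j\rceil,\qquad y_j=\frac{\sigma_{k_j}}{b_j}.
\]
The identity $P_J=\sqrt n$ says that $r_J=b_J^4\ge1$. Consequently
\[
n\ge k_1\ge\dots\ge k_J\ge1,\qquad k_J\le2b_J^4,\qquad\frac{k_j}{k_{j+1}}\le2b_j^2 .
\]
Proposition~\ref{prop:last} gives $y_J\le C$. For $1\le j<J$, apply Proposition~\ref{prop:step} with $k=k_j$, $k'=k_{j+1}$ and $\eta=1/J$. Since $A/b_j=1/b_{j+1}\le1$, we obtain
\[
y_j\le\max\big\{(1+1/J)^2y_{j+1}+160,\ CJ\log n\big\}.
\]
Iterating, and using $(1+1/J)^{2J}\le e^2$ and $J\le\log n$, gives $y_1\le C\log^2n$. This constant does not depend on $C_1$.

On the other hand, $\lceil m\rceil\le k_1$, so Proposition~\ref{prop:first} gives
\[
y_1\ge\frac{\sqrt{N/n}}{160Ab_1}=\frac{\sqrt{N/n}}{160B}\ge\frac{\sqrt{C_1}}{160}\log^2n .
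\]
The two bounds contradict each other when $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
For the upper bound, Markov's inequality shows that, with probability at least $2/3$, the empirical measure is at distance less than $(1-1/A)\eps/2$ from $\mu$. It therefore suffices to compare its distance from $\nu$ with $(1+1/A)\eps/2$.

For the lower bound, assume that $n_{\rm test}$ is finite. Let $n=\max\{n_{\rm test},n_A\}$, where $n_A\ge3$ is an integer depending only on $A$ with $e^{2/\log n_A}\le A$. Theorem~\ref{thm:main} and \eqref{eq:asym} give
\[
N\le C_A\,n\exp\big(2\sqrt{\log A\log n}\big)\log^4n<\infty .
\]
If $n\le N$, replace $n$ by $N$ inside the logarithms and rearrange. If $n>N$, the required bound on $n$ is immediate. Finally, $n\le n_An_{\rm test}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gan}]
Two uses of the triangle inequality give
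\[
d_\F(\mu,\hat\nu)\le\inf_{\nu\in\mathcal G}d_\F(\mu,\nu)+2d_\F(\mu,\hat\mu_N)+\eps_{\rm opt}.
\]
Take expectations and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of results in Section~\ref{sec:optimal}}\label{app:upper}

We use the notation of Section~\ref{sec:construction}. Since $A_0\ge e^{1/\log n}$, Lemma~\ref{lem:phi} applies to $(n,A_0)$. For $f\in K_j$, multiplying the bounds $|f_I|_2\le B_j$ and $|f_I|_2\le\beta_j\sqrt{|I|}$ gives
\begin{equation}\label{eq:interp}
|f_I|_2^2\le B_j\beta_j\sqrt{|I|}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
For $f$ in the cube, $|f_I|_2^2\le|I|/n\le\sqrt{|I|}$, because $|I|\le n^2$. By \eqref{eq:interp}, it remains to show that $B_j\beta_j\le1$ for all $j\ge1$.

Let $j_0\ge0$ be the last index with $BA_0^{-j_0}\ge1$. For $1\le j\le j_0$, Lemma~\ref{lem:phi}(i) gives $B_j\beta_j=P_j/\sqrt n\le1$. For $j>j_0$, we have $B_j\beta_j=\beta_{j_0}$. If $j_0=0$, this equals $B/\sqrt n\le1$. Otherwise it is at most $B_{j_0}\beta_{j_0}\le1$.
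\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proxy}]
Cauchy--Schwarz on each $I_w$ gives $\|v\|\le Q$.

For the other inequality, take $f\in\F$, so that $f\in K_j$ for some $j\ge0$. Define $g_i=|f_i|\operatorname{sign}(v_i)$ for $i\in V$, and
\[
g_{I_w}=\begin{cases}|f_{I_w}|_2\,v_{I_w}/|v_{I_w}|_2&\text{if }|f_{I_w}|_2\,|v_{I_w}|_2>\gamma,\\ 0&\text{otherwise.}\end{cases}
\]
The expression in braces in \eqref{eq:proxy} is at most $\langle g,v\rangle+q\gamma$. Clearly $|g|_2\le B_j$, and $|g_i|\le\beta_j\le B_j\beta_j$ on $V$. For $i\in I_w$, we use \eqref{eq:flat}, \eqref{eq:interp} and $\beta_j\ge B_j/\sqrt n$ to get
\[
|g_i|\le\frac{|f_{I_w}|_2^2\,|v_i|}\gamma\le\frac14\Big(|f_{I_w}|_2^2\sqrt w+\frac{|f_{I_w}|_2^2}{\sqrt n}\Big)\le\frac14\Big(2B_j\beta_j+\frac{B_j^2}{\sqrt n}\Big)\le B_j\beta_j .
\]
Since $B_j/A_0\le B_{j+1}$ and $B_{j+1}\beta_j=\beta_{j+1}$, we conclude that $g/A_0\in K_{j+1}\subseteq\F$. Hence $\langle g,v\rangle\le A_0\|v\|$.
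\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We may assume $A<\infty$. Indeed, $\Phi(n,A)=n^2$ for all $A\ge\sqrt n$, and a test for a finite ratio is also a test for $A=\infty$. Let $\F$ be given by \eqref{eq:F}.

\emph{Learning is hard.} We use the standard minimax bound for discrete distributions \citep[see, e.g.,][]{hjw}: there is an absolute constant $c_*\in(0,1]$ such that, on $N\ge2$ symbols, every estimator based on at most $N$ samples has $\sup_\mu\E|\tilde\mu-\mu|_1\ge c_*$. Set
\[
\eps=\frac{c_*}{4\sqrt n}.
\]
Because $\F$ contains the cube, $\|v\|\ge|v|_1/\sqrt n$. Every such estimator therefore has worst-case risk at least $4\eps$ in $d_\F$.

It remains to compare $N$ with $\Phi(n,A)$. If $\Phi(n,A_0)=n^2$, then $N=n^2$. Otherwise, the minimizing index for $A_0$ satisfies $J\le\log n$, and so
\[
\Phi(n,A)\le(A/A_0)^{4J/3}\,\Phi(n,A_0)\le e^{4/3}\,\Phi(n,A_0)\le8N .
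\]
This proves (ii).

\emph{Setting up the test.} Fix $\nu$ and write $v=\mu-\nu$. For each $w=2^{-l}\in[1/N,1]$, form the bucket
\[
\big\{i:\ w/2<\max\{\nu_i,1/N\}\le w\big\}.
\]
These buckets partition $[N]$, and there are $q\le C\log n$ of them. Bucket $w$ has at most $4/w$ elements, because $\sum_i\max\{\nu_i,1/N\}\le2$. Note also that $\sqrt w\ge1/n$. Put
\[
\eta=\frac1{20\log n},\qquad\gamma=\frac{\eta\eps}q,\qquad u=\Big(\frac{\eta\gamma}{40}\Big)^2,\qquad m=\frac{2\log(40N)}u .
\]
Then $\gamma\le n^{-1/2}$, $\sqrt m\ge120/\gamma$, and $n\le m\le Cn\log^7n$.

Draw two independent samples, each of size $\Poi(m)$. Their counts $Y_i$ and $Y_i'$ are independent $\Poi(m\mu_i)$ variables. We stop with an arbitrary answer if more than $40m$ draws are needed, which happens with probability at most $0.05$.

\emph{First sample: the large coordinates.} Let $\hat v_i=Y_i/m-\nu_i$. Bernstein's inequality for Poisson variables and a union bound show that, with probability at least $0.95$,
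\[
|\hat v_i-v_i|\le\sqrt{\mu_iu}+u\qquad\text{for all }i.
\]
Condition on a first sample with this property. For $i$ in bucket $w$ we have $\mu_i\le w+|v_i|$, and hence
\begin{equation}\label{eq:stage1}
|\hat v_i-v_i|\le\frac\eta2|v_i|+d_w,\qquad d_w:=\sqrt{wu}+\frac{2u}\eta .
\end{equation}
Put $i$ in $V$ if $|\hat v_i|\ge4d_w/\eta$, and in $I_w$ otherwise.

If $i\in V$, then \eqref{eq:stage1} gives $|v_i|\ge2d_w/\eta$, and therefore
\begin{equation}\label{eq:relative}
|\hat v_i-v_i|\le\eta|v_i| .
\end{equation}
If $i\in I_w$, then \eqref{eq:stage1} gives
\[
|v_i|\le\frac{10d_w}\eta=\frac{\gamma\sqrt w}4+\frac{\gamma^2}{80}\le\frac\gamma4\big(\sqrt w+n^{-1/2}\big).
\]
Thus the partition satisfies \eqref{eq:flat}.

\emph{Second sample: the Euclidean norms.} Let $r_w=|v_{I_w}|_2$ and
\[
T_w=\frac1{m^2}\sum_{i\in I_w}\big[(Y_i'-m\nu_i)^2-Y_i'\big],\qquad\hat r_w=\sqrt{\max\{T_w,0\}} .
\]
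For $Y\sim\Poi(\lambda)$, the variable $(Y-b)^2-Y$ has mean $(\lambda-b)^2$ and variance $2\lambda^2+4\lambda(\lambda-b)^2$. So $\E T_w=r_w^2$. On $I_w$ we have $\mu_i\le2w+1/n\le3\sqrt w$ and $\sum_{i\in I_w}\mu_i^2\le8w+2r_w^2$. With $s_w=w^{1/4}/\sqrt m$, and using $1/m\le\sqrt w$, we get
\[
\Var T_w\le\frac{16w+4r_w^2}{m^2}+\frac{12\sqrt w\,r_w^2}m\le16s_w^4+16s_w^2r_w^2 .
\]
If $r_w\ge s_w$, use $|\hat r_w-r_w|\le|T_w-r_w^2|/r_w$. Otherwise use $|\hat r_w-r_w|\le|T_w-r_w^2|^{1/2}$. In both cases $\E|\hat r_w-r_w|\le8s_w$. Hence
\[
\mathcal E=\sum_w(4/w)^{1/4}\,|\hat r_w-r_w|
\]
has mean at most $12q/\sqrt m\le q\gamma/10$. By Markov's inequality, $\mathcal E\le q\gamma=\eta\eps$ with probability at least $0.9$.

\emph{The decision.} Let $\hat Q$ be the quantity \eqref{eq:proxy} with $\hat v_i$ in place of $v_i$ on $V$, and $\hat r_w$ in place of $|v_{I_w}|_2$. By \eqref{eq:relative} and Proposition~\ref{prop:mass},
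\[
(1-\eta)Q-\mathcal E\le\hat Q\le(1+\eta)Q+\mathcal E .
\]
All the favorable events above hold together with probability at least $0.8$. On their intersection we apply Proposition~\ref{prop:proxy}. If $\|v\|\ge\eps$, then $\hat Q\ge(1-2\eta)\eps$. If $\|v\|\le\eps/A$, then, since $A_0/A=e^{-1/\log n}\le1-10\eta$,
\[
\hat Q\le(1+\eta)\Big(\frac{A_0}A+\eta\Big)\eps+\eta\eps\le(1-6\eta)\eps .
\]
Rejecting when $\hat Q\ge(1-4\eta)\eps$ therefore solves \eqref{eq:problem} with probability at least $0.8$, using at most $40m\le Cn\log^7n$ samples. This proves (i).
\end{proof}

\end{document}
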